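# Sharp detection exponents for the multiple filter test with a fixed number of windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple filter test (MFT) detects rate changes in a point process by comparing event counts in adjacent windows of several sizes. Its power has been studied for change points that are isolated by one of the windows. We drop this assumption and determine the limits of the method for a fixed number $m\ge2$ of windows proportional to the recording time. The alternatives are time-rescaled renewal processes with varying variance and bounded, piecewise constant rates. They include piecewise Poisson processes. With order $n$ events, the CUSUM test detects all alternatives whose CUSUM distance from stationarity is of larger order than $n^{-1/2}$. In contrast, for every choice of windows and thresholds, we construct alternatives at any distance $o(n^{-b})$ against which the asymptotic power of the MFT is at most its level. Here $b=1/8$ for $m=2$, and $b=(m-1)/(2m+2)$ for $m\ge3$. These exponents are sharp. Among window sets whose smallest and largest window add up to at most half the recording time, almost every set attains them, as do explicit geometric grids. We also obtain the exponents when the number of change points is restricted, and show that comparing windows of unequal sizes raises $b$ to exactly $(m-1)/(2m)$.

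## 1. Introduction

Many methods for the analysis of spike trains require a constant firing rate. Messer et al. (2014) proposed to check this requirement with a multiple filter test (MFT). For each $h$ in a finite set $H$, two adjacent windows of size $h$ are moved along the recording, and stationarity is rejected when their event counts differ too much. A multiple filter algorithm (MFA) then locates the change points. The asymptotic level is established for renewal processes with varying variance (RPVV) and windows proportional to the recording time $T$. A recording that passes the test is subsequently treated as stationary. It is therefore important to know how far from stationarity such a recording can be.

The available theory concerns change points that some window separates from their neighbors. Messer and Schneider (2017) describe the filtered derivative near such a change point. Consistency and localization results for moving sum procedures were obtained by Eichinger and Kirch (2018), Cho and Kirch (2022), Kirch and Klein (2023) and Levajković and Messer (2023). Some of these results are minimax optimal, with windows that may shrink relative to $T$. For a given window set, however, the contributions of change points that share a window can cancel. We are not aware of a result that quantifies this cancellation.

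In this paper we determine its extent. Suppose that order $n$ events are observed and that the rate has at most $k$ change points. We measure nonstationarity by the distance underlying the CUSUM test, which separates at the rate $n^{-1/2}$. For $m\ge2$ windows proportional to $T$, we show that the MFT cannot separate at a better rate than

$$
\min\bigl\{k^{\gamma}n^{-1/2},\;n^{-1/(2+2\gamma)}\bigr\},\qquad
\gamma=\begin{cases}3,&m=2,\\ 2/(m-1),&m\ge3.\end{cases}
$$

Suitable window sets attain this rate up to an arbitrarily small loss in the exponent. Thus, every additional window improves the best attainable exponent, but no fixed number of windows reaches that of the CUSUM test.

The role of incommensurable window sizes is known from deconvolution [Casey and Walnut (1994)] and from local two-circles theorems [Berenstein and Gay (1986)]. The closest quantitative results concern boxcar deconvolution with badly approximable widths [Johnstone and Raimondo (2004), De Canditiis and Pensky (2006), Pensky and Sapatinas (2011)]. We take from this work the idea of choosing widths by Diophantine criteria. It studies the $L^2$ risk on a circle, where the Fourier basis diagonalizes all filters. Here the relevant norm is the supremum norm, and the recording is an interval. The interval admits an additional cancellation, which produces the exponent $3$ for two windows. The main difficulty is to show that it does not change the exponent for three or more windows.

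Section 2 introduces the model, and Section 3 states the main theorem. Section 4 presents its two ingredients, a construction of hidden rate profiles and a matching stability inequality. Section 5 discusses the choice of $H$. All proofs are given in the Appendix.

## 2. The point process model

### 2.1. Renewal processes with varying variance

Let $(N(s))_{s\ge0}$ be the counting process of an RPVV [Messer et al. (2014), Definition 2.1]. Its life times $\xi_1,\xi_2,\ldots$ are positive and independent, with a common mean that we set to $1$. Their variances are bounded and converge in the Cesàro sense to $\sigma^2>0$. The life times satisfy the Lindeberg condition, and their squares obey the strong law of large numbers.

We use the following consequences. Almost surely,

$$
\frac1n\sum_{i\le n}\xi_i\to1,\qquad \frac1n\sum_{i\le n}\xi_i^2\to1+\sigma^2. \tag{1}
$$

Further, by Propositions A.6 and A.8 of Messer et al. (2014), each of the processes

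$$
Z_n(s):=\frac{N(ns)-ns}{\sigma\sqrt n}\qquad\text{and}\qquad \frac1{\sigma\sqrt n}\sum_{i\le ns}(\xi_i-1) \tag{2}
$$

converges weakly in $D[0,\infty)$ to a standard Brownian motion $W$.

### 2.2. The full model

A *rate profile* is a positive step function $\lambda$ on $(0,T]$ with finitely many change points. With $\Lambda(t):=\int_0^t\lambda$, we observe

$$
N^{(n)}(t):=N(n\Lambda(t)),\qquad 0\le t\le T.
$$

The null hypothesis states that $\lambda$ is constant. Since the MFT does not depend on the time unit, multiplying the rate by $n$ is equivalent to multiplying $T$ and all windows by $n$.

This is the usual time-rescaling model [see, e.g., Nawrot et al. (2008)]. For exponential life times, it has the law of the change point model of Messer et al. (2014, Construction 2.2) with Poisson sections. For other life times the models differ: our process continues across a change point, whereas theirs jumps to an independent process.

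For an integrable function $g$ on $(0,T]$ with mean value $\bar g$, put

$$
F_g(t):=\int_0^t(g-\bar g),\qquad D(g):=\sup_{t\le T}|F_g(t)|,\qquad V(g):=\int_0^T|g-\bar g|.
$$

For $k\in\{1,2,\ldots,\infty\}$ and $\varepsilon>0$, let $\mathscr A(k,\varepsilon)$ be the set of rate profiles with values in $[1/2,2]$, at most $k$ change points and $D(\lambda)\ge\varepsilon$.

We call $D$ the *CUSUM distance*. By (2), uniformly over these profiles,

$$
\sup_{t\le T}\bigl|N^{(n)}(t)-(t/T)N^{(n)}(T)\bigr|=nD(\lambda)+O_P(\sqrt n).
$$

Hence, the CUSUM statistic [see Csörgő and Horváth (1997)] separates $\mathscr A(\infty,\varepsilon_n)$ from the null hypothesis whenever $\sqrt n\,\varepsilon_n\to\infty$.

## 3. The multiple filter test (MFT) and its separation rate

### 3.1. The test

Let $H=\{h_1<\cdots<h_m\}\subset(0,T/2]$ with $m\ge2$. For $h,h'\in H$ and $t\in[h,T-h']$, define

$$
\delta_{h,h'}F(t):=\frac{F(t+h')-F(t)}{h'}-\frac{F(t)-F(t-h)}{h}.
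$$

In particular, $\delta_{h,h}=\Delta_h/h$, where $\Delta_hF(t):=F(t+h)-2F(t)+F(t-h)$. The filtered derivative is

$$
G_{h,h',t}:=\frac{\delta_{h,h'}N^{(n)}(t)}{\hat s},\qquad
\hat s^2:=\frac{\hat\sigma_{\rm le}^2}{h\,\hat\mu_{\rm le}^3}+\frac{\hat\sigma_{\rm ri}^2}{h'\hat\mu_{\rm ri}^3}.
$$

Here $\hat\mu$ and $\hat\sigma^2$ are the empirical mean and variance of the life times inside the left window $(t-h,t]$ or the right window $(t,t+h']$. We set $G_{h,h',t}:=0$ if $\hat s$ is zero or undefined.

Given a set $\mathcal P$ of pairs and thresholds $u_{h,h'}$, the null hypothesis is rejected if $\sup_t|G_{h,h',t}|>u_{h,h'}$ for some $(h,h')\in\mathcal P$. We consider two choices:

- The *MFT* uses $\mathcal P=\{(h,h):h\in H\}$.
- The *asymmetric MFT* uses $\mathcal P=H\times H$, following the asymmetric bandwidths of Cho and Kirch (2022).

Fix $\alpha\in(0,1)$. We call the thresholds *admissible* if

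$$
P\Bigl(\sup_t\frac{|\delta_{h,h'}W(t)|}{\sqrt{1/h+1/h'}}>u_{h,h'}\ \text{ for some }(h,h')\in\mathcal P\Bigr)\le\alpha .
$$

This covers the calibration of Messer et al. (2014), with the exact quantile, and every other allocation of the level to the windows. Throughout, we write

$$
\gamma:=\begin{cases}3&\text{for the MFT with }m=2,\\ 2/(m-1)&\text{for the MFT with }m\ge3,\\ 1/(m-1)&\text{for the asymmetric MFT.}\end{cases}
$$

### 3.2. Nonresonant window sets

The filter $\Delta_h$ removes the frequencies $p/h$, $p\in\mathbb Z$. The following conditions prevent these frequencies from nearly coinciding for all windows. For $p\in\mathbb Z^m$, write $\omega_j:=p_j/h_j$. We call $p\ne0$ *aligned* if $|\omega_i-\omega_j|<1/h_m$ for all $i,j$. An aligned vector has no zero coordinate, because one zero coordinate would force all others to vanish.

**Definition 3.1.** The set $H$ is *nonresonant* if for every $\eta>0$ there is $c>0$ such that

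$$
\prod_{\{i,j\}\in\mathcal T}|\omega_i-\omega_j|\ge c\,|p_1|^{-1-\eta} \tag{3}
$$

for all aligned $p$ and all spanning trees $\mathcal T$ on $\{1,\ldots,m\}$. It is *badly approximable* if there is $c>0$ such that $\max_j|\omega_1-\omega_j|\ge c|p_1|^{-1/(m-1)}$ whenever $p_1\neq0$.

**Proposition 3.2.** *Lebesgue almost every $H$ is nonresonant. So is every $H$ for which $1,h_2/h_1,\ldots,h_m/h_1$ are algebraic and linearly independent over $\mathbb Q$. For a prime $r$, the geometric grid $h_j=h_1r^{(j-1)/m}$ is both nonresonant and badly approximable.*

### 3.3. The separation rate

**Theorem 3.3.** *Fix $T$, $m\ge2$, $\alpha$ and the underlying RPVV, and consider the MFT or the asymmetric MFT with admissible thresholds. For $k_n\in\{1,2,\ldots,\infty\}$, put*

$$
\kappa_n:=\min\{k_n,\,n^{1/(2+2\gamma)}\},\qquad \varepsilon_n^*:=\kappa_n^{\gamma}/\sqrt n .
$$

*(i) Let $h_0>0$. The set $H\subset[h_0,T/2]$ and the thresholds may be arbitrary and may depend on $n$. If $\varepsilon_n/\varepsilon_n^*\to0$, then for large $n$ there are profiles $\lambda_n\in\mathscr A(k_n,\varepsilon_n)$ such that*

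$$
\limsup_{n\to\infty}P_{\lambda_n}(\text{the test rejects})\le\alpha .
$$

*(ii) Let $H$ and the thresholds be fixed, with $H$ nonresonant and*

$$
2(h_1+h_m)\le T. \tag{4}
$$

*If $\varepsilon_n/(\kappa_n^\eta\varepsilon_n^*)\to\infty$ for some $\eta>0$, then $P_{\lambda_n}(\text{the test rejects})\to1$ for every sequence $\lambda_n\in\mathscr A(k_n,\varepsilon_n)$.*

*(iii) Suppose that $m=2$ or that the test is the asymmetric MFT. If $H$ is badly approximable instead of nonresonant, then (ii) holds with $\eta=0$.*

For $k_n=\infty$, we have $\varepsilon_n^*=n^{-b}$ with $b=1/(2+2\gamma)$; see Table 1. For example, two windows can miss a surplus of almost $n^{7/8}$ events, although the random fluctuations are of order $n^{1/2}$. The MFA reports change points only when the MFT rejects, so part (i) applies to it as well.

**Table 1.** *The exponent $b$ for an unrestricted number of change points. The CUSUM statistic has $b=1/2$.*

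| | $m=2$ | $m=3$ | $m=4$ | $m=7$ | general $m\ge3$ |
|---|---|---|---|---|---|
| MFT | $1/8$ | $1/4$ | $3/10$ | $3/8$ | $(m-1)/(2m+2)$ |
| Asymmetric MFT | $1/4$ | $1/3$ | $3/8$ | $3/7$ | $(m-1)/(2m)$ |

## 4. Rate profiles hidden from multiple filters

The systematic part of the filtered derivatives is of order $\sqrt n\,S(\lambda)$, where

$$
S(g):=\max_{(h,h')\in\mathcal P}\ \sup_{t\in[h,T-h']}|\delta_{h,h'}F_g(t)| .
$$

We therefore need to know how small $S$ can be in relation to $D$.

### 4.1. Construction of hidden profiles

We build $F_g$ from narrow tents, each representing a short increase of the rate followed by a short decrease. The tents are placed at the points $\nu\cdot h:=\sum_j\nu_jh_j$, $\nu\in\mathbb Z^m$. A shift by a window size then maps tents to tents, and the filters act only on their heights. These heights are chosen to vary slowly with $\nu$.

**Construction 4.1.** *Let $R\ge1$ be an integer, $\varphi(x):=(1-x^2)_+^4$ and $B:=\{\nu\in\mathbb Z^m:|\nu_j|\le R\text{ for }j\ge2\}$. Put*

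$$
f(\nu):=\prod_{j=2}^m\varphi(\nu_j/R), \tag{5}
$$

*except for the MFT with $m=2$, where*

$$
f(\nu):=\varphi(\nu_2/R)-\frac{\nu\cdot h}{2h_2R}\,\varphi'(\nu_2/R). \tag{6}
$$

*Let $w:=h_1/(8(2R+1)^{m-1})$ and $\psi(t):=(w-|t|)_+$. Let $J$ be the largest number of vectors $\nu\in B$ for which $\nu\cdot h$ lies in a common open interval of length $2w$. Choose $y\in[0,h_1)$ such that no point $y+\nu\cdot h$, $\nu\in B$, is within distance $w$ of $0$ or $T$. Define*

$$
F(t):=\frac1{2J}\sum_{\nu\in B}f(\nu)\,\psi(t-y-\nu\cdot h),\qquad g:=F'\ \text{ on }(0,T].
$$

The weights (5) give an $h_1$-periodic profile. The second term in (6) grows linearly in time and has no counterpart on a circle. It is annihilated by the first filter and cancels the leading term of the second.

**Proposition 4.2.** *There are $c,C>0$, depending only on $m$, $T$ and $h_0$, with the following property. For every $H\subset[h_0,T/2]$ and every integer $k\ge1$, there is a step function $g$ with at most $k$ change points such that*

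$$
|g|\le1,\qquad D(g)\ge c/k,\qquad S(g)\le Ck^{-1-\gamma}.
$$

### 4.2. A matching stability inequality

The next result shows that the exponent in Proposition 4.2 cannot be improved. It also covers gradual changes.

**Proposition 4.3.** *Let $H$ be nonresonant and satisfy (4). For every $\eta>0$ there is $c>0$ such that every integrable $g$ with $D(g)>0$ satisfies*

$$
S(g)\ge c\,D(g)\Bigl(\frac{D(g)}{V(g)}\Bigr)^{\gamma+\eta}.
$$

*In the cases of Theorem 3.3(iii), this holds with $\eta=0$.*

For the proof, we regard the values $F_g(x+\nu\cdot h)$ as a function on a slab in $m$ dimensions, as in the cut-and-project method [Meyer (1972)]. We split this function by a dyadic decomposition of Littlewood–Paley type. If $S(g)$ is small, each piece is either small or nearly constant on large parallelepipeds. The lattice points of such a parallelepiped project to a fine net on the time axis. A piece of the second kind must therefore be nearly affine or oscillate many times, and $V(g)$ limits the oscillations.

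## 5. Choosing the window set $H$

Window sets used in practice are usually commensurable. It is elementary that such windows remove periodic signals. For the MFT, the variance estimator reinforces this effect.

**Proposition 5.1.** *Consider either test, with fixed $H$ and fixed admissible thresholds.*

*(a) Let all windows be integer multiples of $d>0$. Let $\lambda$ alternate between $1+a$ and $1-a$ on consecutive intervals of length $d/2$, where $0<a<1$. Then $\limsup_nP_\lambda(\text{the test rejects})$ is smaller than $1$, and it tends to $0$ as $a\to1$.*

*(b) If (4) holds and some ratio $h_j/h_1$ is irrational, then the test is consistent against every nonconstant rate profile.*

Part (a) applies with $d=5$ to the set $\{10,25,50,75,100,125,150\}$, which Messer et al. (2014) use in simulations with $T=700$. It applies with $d=25$ seconds to the set used in their data analysis.

The grid $h_j=10\cdot23^{(j-1)/7}$, $j=1,\ldots,7$, has the same number of windows and ranges from $10$ to about $147$. For $T=700$ it satisfies (4). By Proposition 3.2 and Theorem 3.3, it attains the best possible exponent for seven windows, namely $3/8$. The same grid attains $3/7$ when unequal windows are also compared. In both cases, the thresholds can still be simulated from a single Brownian motion.

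## 6. Discussion

We have determined the best separation exponent of a multiple filter test with $m$ windows proportional to the recording time. Multiple windows were introduced to match the time scales of the rate changes. Our results show a second benefit: the windows jointly detect changes on time scales below the smallest of them. The extent of this benefit depends on their number and on the arithmetic of their ratios. The lower bound holds already for piecewise Poisson processes, and no recalibration of the thresholds removes it.

Three restrictions should be kept in mind. First, the results are asymptotic, and we have not evaluated the constants for recordings of practical length. Second, they do not cover a growing number of windows or windows that shrink relative to $T$. Third, for the MFT with $m\ge3$, the exponent is sharp, but we have not removed the factor $\kappa_n^\eta$.

## Appendix

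Section A.1 collects published results and proves Proposition 3.2. Section A.2 relates the rejection probability to $S$. Propositions 4.2 and 4.3 are proved in Sections A.3 and A.4, and the pieces are combined in Section A.5. The positive constants $c$ and $C$ may change from line to line, and $e_1,\ldots,e_m$ denote the unit vectors.

### A.1. Technical preliminaries

We use the following results.

- **Log-concavity** [Borell (1974)]. For a continuous seminorm $|\cdot|$ on $C[0,T]$, the function $r\mapsto P(|W|\le r)$ is log-concave.
- **Landau–Kolmogorov inequality** [DeVore and Lorentz (1993), Chapter 5]. Bounded smooth functions on $\mathbb R$ satisfy $\|u'\|_\infty\le C\|u\|_\infty^{2/3}\|u'''\|_\infty^{1/3}$.
- **Flatness theorem** [Barvinok (2002), Chapter VII]. There is a constant $C_m$ with the following property. If a convex body $Q\subset\mathbb R^m$ contains no point of a full-rank lattice, then $\max_{z\in Q}\omega\cdot z-\min_{z\in Q}\omega\cdot z\le C_m$ for some nonzero $\omega$ in the dual lattice.
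- **Subspace theorem** [Schmidt (1980), Chapter VI]. Let $L_1,\ldots,L_m$ be linearly independent linear forms on $\mathbb R^m$ with algebraic coefficients, and let $\eta>0$. The nonzero $p\in\mathbb Z^m$ with $\prod_j|L_j(p)|<|p|^{-\eta}$ lie in finitely many proper rational subspaces.
- **Perron's theorem** [Schmidt (1980), Chapter II]. If $1,h_2/h_1,\ldots,h_m/h_1$ is a basis of a real number field of degree $m$, then $H$ is badly approximable.

**Proof of Proposition 3.2.** Definition 3.1 is invariant under scaling, so let $h_1=1$. Fix $\eta>0$ and a tree $\mathcal T$, rooted at $1$. For $j\ge2$, let $i(j)$ be the parent of $j$ and put $r_j:=h_j/h_{i(j)}$. The $r_j$ are smooth coordinates for $H$, and we restrict them to a compact subset of $(0,\infty)^{m-1}$.

Up to bounded factors, the product in (3) equals $\prod_j|x_j|$, where $x_j:=r_jp_{i(j)}-p_j$. If $p$ is aligned and $|p_1|=q$, then $|x_j|<1$ and all $|p_j|$ lie between $cq$ and $Cq$. There are thus $O(q^{m-1})$ candidates for $p$. For each of them, the set of $(r_j)$ with $\max|x_j|<1$ and $\prod|x_j|\le q^{-1-\eta}$ has measure at most

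$$
Cq^{-(m-1)}\,q^{-1-\eta}(1+\log q)^{m-2}.
$$

By the Borel–Cantelli lemma, almost every $H$ belongs to only finitely many of these sets. For the finitely many exceptional $p$, the product is nonzero if all $r_j$ are irrational. This gives (3) for almost every $H$. Countably many $\eta$ and compact sets suffice.

In the algebraic case, apply the subspace theorem to the independent forms $p_1$ and $\omega_i-\omega_j$, $\{i,j\}\in\mathcal T$. It yields (3) for all aligned $p$ outside finitely many rational hyperplanes. An aligned $p$ satisfies $p_j=p_1h_j+O(1)$. If it lies in a rational hyperplane $\sum_ja_jp_j=0$, then $p_1\sum_ja_jh_j=O(1)$. Since $\sum_ja_jh_j\ne0$, only finitely many aligned $p$ lie in the hyperplane, and their products are nonzero.

Finally, $x^m-r$ is irreducible over $\mathbb Q$ for a prime $r$. The last assertion thus follows from the algebraic case and Perron's theorem. $\square$

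### A.2. The rejection probability

**Lemma A.1.** *Let $\lambda_n$ be rate profiles with values in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $H\subset[h_0,T/2]$, and let the thresholds be admissible.*

*(a) If $\sup|\lambda_n-1|\to0$ and $\sqrt n\,S(\lambda_n)\to0$, then the upper limit of the rejection probability is at most $\alpha$. Here $H$ and the thresholds may depend on $n$.*

*(b) If $H$ and the thresholds are fixed and $\sqrt n\,S(\lambda_n)\to\infty$, then the rejection probability tends to $1$.*

**Proof.** With $Y_n:=Z_n\circ\Lambda_n$, we have

$$
\delta_{h,h'}N^{(n)}=n\,\delta_{h,h'}F_{\lambda_n}+\sigma\sqrt n\,\delta_{h,h'}Y_n,\qquad \|Y_n\|_\infty=O_P(1). \tag{7}
$$

The $i$th observed life time equals $\xi_i/(nr_i)$ for some $r_i$ between $\inf\lambda_n$ and $\sup\lambda_n$. The life times inside a window $(s,t]$ have the indices $N(n\Lambda_n(s))+2,\ldots,N(n\Lambda_n(t))$. By (1), these bounds equal $n\Lambda_n(s)+o(n)$ and $n\Lambda_n(t)+o(n)$, uniformly and almost surely. Again by (1), the averages of $\xi_i$ and $\xi_i^2$ over these indices tend to $1$ and $1+\sigma^2$, uniformly over windows of length at least $h_0$.

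(a) It follows that $\hat s^2/(n\sigma^2(1/h+1/h'))\to1$ uniformly. Define the seminorm

$$
|F|_n:=\max_{(h,h')\in\mathcal P}\sup_t\frac{|\delta_{h,h'}F(t)|}{u_{h,h'}\sqrt{1/h+1/h'}} .
$$

Admissible thresholds are at least the $(1-\alpha/2)$-quantile of the standard normal law. Hence, $|F|_n\le C\|F\|_\infty$ with $C$ independent of $n$. By (7),

$$
\max_{(h,h')\in\mathcal P}\sup_t|G_{h,h',t}|/u_{h,h'}=|Y_n|_n+o_P(1).
$$

Since $\Lambda_n(t)\to t$ uniformly, $Y_n$ converges weakly to $W$. By Skorokhod's representation, the upper limit of the rejection probability is at most $\limsup_nP(|W|_n>1-s)$ for every $s\in(0,1/2)$. Log-concavity gives

$$
P(|W|_n\le1-s)\ge P(|W|_n\le1)^{1-2s}\,P(|W|_n\le\tfrac12)^{2s}\ge(1-\alpha)\,\pi_0^{2s},
$$

where $\pi_0:=P(\|W\|_\infty\le1/(2C))>0$. Now let $s\to0$.

(b) The uniform convergence above gives $\hat s^2\le Cn$ for all windows and all large $n$, almost surely. In view of (7), it remains to show that $\hat s>0$ for all windows with probability tending to $1$.

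Extend $\lambda_n$ by $1$ beyond $T$, and put $a:=\lambda_-h_0/4$. For large $n$, the index set of every window contains one of the blocks $I_j:=\{i:jan<i\le(j+1)an\}$, $1\le j\le\lambda_+T/a$, together with the preceding index. Given $\xi_1,\ldots,\xi_{i-1}$, the $i$th observed life time is strictly increasing in $\xi_i$. The probability that every observed life time in $I_j$ equals its predecessor is therefore at most

$$
\prod_{i\in I_j}\sup_xP(\xi_i=x)\le\sup_xP\Bigl(\sum_{i\in I_j}\xi_i=x\Bigr).
$$

This tends to $0$ because the block sum is asymptotically normal by (2). There are finitely many blocks, so the assertion follows. $\square$

### A.3. Proof of Proposition 4.2

In this subsection, constants depend only on $m$, $T$ and $h_0$. For bounded $k$, the function equal to $1$ on $(0,T/2]$ and to $-1$ on $(T/2,T]$ suffices. Let $k$ be large, and apply Construction 4.1 with the largest $R$ such that

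$$
3(T/h_0+1)(2R+1)^{m-1}\le k .
$$

Then $R^{m-1}$ and $1/w$ are both of order $k$.

The excluded values of $y$ have measure at most $4w(2R+1)^{m-1}=h_1/2$, so $y$ exists. We have $F(0)=F(T)=0$ and hence $F_g=F$. At most $(T/h_0+1)(2R+1)^{m-1}$ tents meet $[0,T]$, so $g$ has at most $k$ change points.

Only vectors with $|\nu\cdot h|\le2T$ contribute on $[0,T]$. For these vectors and large $R$, we have $-C/R\le f(\nu)\le2$. At most $J$ tents are nonzero at any time, and thus $|g|\le1$.

*The CUSUM distance.* Take $J$ vectors of $B$ for which $\nu\cdot h$ lies in one interval of length $2w$. Split this interval, and the range $[-R,R]$ of each of $\nu_2,\ldots,\nu_m$, into four equal parts. One of the $4^m$ cells contains at least $4^{-m}J$ of the vectors. Subtracting one of them from each, we obtain at least $4^{-m}J$ distinct vectors with $|\nu\cdot h|\le w/2$ and $|\nu_j|\le R/2$ for $j\ge2$. Each satisfies $f(\nu)\ge c$. For large $R$, it follows that

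$$
D(g)\ge F(y)\ge\frac1{2J}\Bigl(4^{-m}J\,c\,\frac w2-\frac CR\,Jw\Bigr)\ge c'w .
$$

*The filters.* Replacing $t$ by $t+h_j$ in $F$ amounts to replacing $f(\nu)$ by $f(\nu+e_j)$. Since $f$ vanishes when $|\nu_j|\ge R$ for some $j\ge2$, its first and central second differences are supported in $B$. Therefore, for $t\in[0,T]$,

$$
|\Delta_{h_j}F(t)|\le\frac w2\max_{|\nu\cdot h|\le2T}|f(\nu+e_j)-2f(\nu)+f(\nu-e_j)| ,
$$

and the analogous bound holds for first differences.

For the weights (5), first differences are $O(R^{-1})$ and second differences are $O(R^{-2})$. This gives $S(g)\le CwR^{-1}$ for the asymmetric MFT and $S(g)\le CwR^{-2}$ for the MFT.

The weights (6) are affine in $\nu_1$, so $\Delta_{h_1}F=0$. Regarding $\nu_2$ as a real variable, the terms of order $R^{-2}$ cancel:

$$
\frac{\partial^2f}{\partial\nu_2^2}=\frac{\varphi''}{R^2}-\frac{\varphi''}{R^2}-\frac{\nu\cdot h}{2h_2R^3}\,\varphi'''=O(R^{-3})\qquad\text{for }|\nu\cdot h|\le3T.
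$$

Hence, $S(g)\le CwR^{-3}$. In all three cases, $S(g)\le Ck^{-1-\gamma}$. $\square$

### A.4. Proof of Proposition 4.3

In this subsection, we assume (4), and constants may depend on $H$, $T$ and $\eta$. By homogeneity, let $D(g)=1$. Write $F=F_g$, $S=S(g)$ and $V=V(g)$. Then $S\le C$, and $V\ge2$ is the total variation of $F$.

An affine function within distance $a$ of $F$ is bounded by $a$ at $0$ and $T$, and hence on $[0,T]$. Therefore,

$$
\sup_{[0,T]}|F-\ell|\ge1/2\qquad\text{for every affine }\ell. \tag{8}
$$

We will bound the left-hand side from above in terms of $S$ and $V$. First, we extend $F$ beyond the recording.

**Lemma A.2.** *The function $F$ has a continuous extension to $\mathbb R$ with the following property. On every bounded interval $I$, we have $|F|\le C_I$, the total variation of $F$ is at most $C_IV$, and $|\delta_{h,h'}F|\le C_IS$ for all $(h,h')\in\mathcal P$. The constant $C_I$ does not depend on $g$.*

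**Proof.** Extend $F$ so that $\Delta_{h_1}F$ is constant on $(-\infty,h_1]$ and on $[T-h_1,\infty)$. The recursion

$$
F(t+h_1)=2F(t)-F(t-h_1)+\Delta_{h_1}F(t) \tag{9}
$$

and its reflection determine this extension and give the first two bounds. Moreover, $|\Delta_{h_1}F|\le h_1S$ on $\mathbb R$.

Let $u:=\delta_{h,h'}F$. Since the filters commute, $|\Delta_{h_1}u|\le CS$ on $\mathbb R$. Also, $|u|\le S$ on $[h,T-h']$, which has length at least $2h_1$ by (4). Applying (9) to $u$ gives the third bound. $\square$

Next, we lift $F$ to a slab. Let $\chi$ be a smooth, even probability density supported in $[-1,1]$, and let $\beta$ be its convolution with $(1-|\cdot|)_+$. Then $\beta\ge0$ is supported in $[-2,2]$, and

$$
\sum_{i\in\mathbb Z}\beta(s-i)=1,\qquad \beta''(s)=\chi(s+1)-2\chi(s)+\chi(s-1).
$$

For $x\in\mathbb R$ and $z\in\mathbb R^m$, define

$$
\Psi(x,z):=\sum_{\nu\in\mathbb Z^m}F(x+\nu\cdot h)\prod_{j=1}^m\beta(z_j/h_j-\nu_j).
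$$

Write $\partial_j:=\partial/\partial z_j$ and

$$
\Omega:=\Bigl\{(x,z):-T\le x+\sum_jz_j\le2T\Bigr\},\qquad E:=\Bigl\{z:\sum_jz_j=0\Bigr\}.
$$

The slab $\Omega$ is invariant under translations of $z$ by elements of $E$. A shift of the summation index gives

$$
\Psi(x+\nu\cdot h,z)=\Psi\bigl(x,z+(\nu_1h_1,\ldots,\nu_mh_m)\bigr). \tag{10}
$$

On $\Omega$, the sum has boundedly many nonzero terms and evaluates $F$ on a fixed bounded interval. Summation by parts shows that

$$
\partial_j^2\Psi=h_j^{-2}\sum_\nu\Delta_{h_j}F(x+\nu\cdot h)\,\chi(z_j/h_j-\nu_j)\prod_{i\ne j}\beta(z_i/h_i-\nu_i).
$$

By Lemma A.2, we obtain for all $i,j$

$$
|\Psi|+|\partial_j\Psi|\le C,\qquad |\partial_j^2\Psi|+|\partial_i\partial_j^2\Psi|\le CS\qquad\text{on }\Omega. \tag{11}
$$

Since $\Psi(\cdot,0)=\prod_j(1+\beta(1)\Delta_{h_j})F$, we also have

$$
\sup_{[0,T]}|\Psi(\cdot,0)-F|\le CS. \tag{12}
$$

Finally, for $z\in E$, the function $\Psi(\cdot,z)$ is a convex combination of translates of $F$ by at most $2\sum_jh_j$. Its total variation on $[0,T]$ is thus at most $CV$.

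Let $\mathcal L:=h_1\mathbb Z\times\cdots\times h_m\mathbb Z$. We say that $K\subset E$ has *mesh* $\rho$ if $Ie_1+K$ contains a point of $\mathcal L$ for every closed interval $I$ of length $\rho$.

**Lemma A.3.** *Let $U(x,z)=\int\Psi(x,z+b)\,\pi(db)$, where $\pi$ is a signed measure on $E$ of total variation at most $1$. Let $K\subset E$ have mesh $\rho$, and suppose that*

$$
|U(x,z+b)-U(x,z)|\le\theta\qquad\text{for all }(x,z)\in\Omega,\ b\in K.
$$

*Then $U(\cdot,0)$ is uniformly within $C(\theta+S+\rho V)$ of an affine function on $[0,T]$.*

**Proof.** The function $U$ inherits (10), (11) and the bound on the total variation. We may assume $\rho\le T$, since $U$ is bounded. For $x\in[0,T]$, put

$$
u(x):=U(x,0),\qquad \ell_x(t):=u(x)+(t-x)\,\partial_1U(x,0).
$$

Partition $[0,T]$ into intervals with lengths in $[\rho,2\rho]$. Each of them contains a point $t$ such that $(t-x)e_1+b\in\mathcal L$ for some $b\in K$. The coordinates of this lattice point sum to $t-x$. By (10), the assumption and Taylor's formula,

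$$
u(t)=U\bigl(x,(t-x)e_1+b\bigr)=\ell_x(t)+O(\theta+S).
$$

On each interval of the partition, $|u-\ell_x|$ is therefore at most $C(\theta+S)$ plus the variation of $u-\ell_x$ on that interval. The total variation of $u-\ell_x$ on $[0,T]$ is at most $CV$. Hence,

$$
\int_0^T|u-\ell_x|\le C(\theta+S+\rho V)\qquad\text{for every }x\in[0,T].
$$

The same bound follows for $\int_0^T|\ell_x-\ell_0|$. All norms on the space of affine functions are equivalent, so it also holds for $|\ell_x(x)-\ell_0(x)|=|u(x)-\ell_0(x)|$. $\square$

For an edge $e=\{i,j\}$ with $i<j$, put $v_e:=e_i-e_j$ and $\partial_e:=\partial_i-\partial_j$. The arithmetic of $H$ enters only through the next lemma.

**Lemma A.4.** *Let $\mathcal T$ be a spanning tree, let $a_e\ge a_0:=C_mh_m$ for $e\in\mathcal T$, and let $K:=\{\sum_{e\in\mathcal T}s_ev_e:|s_e|\le a_e\}$. If $H$ is nonresonant and $\eta>0$, then $K$ has mesh*

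$$
C\Bigl(\prod_{e\in\mathcal T}a_e\Bigr)^{-1/(1+\eta)}.
$$

*If $H$ is badly approximable, $\mathcal T$ is the star with center $1$ and all $a_e$ are equal, this holds with $\eta=0$.*

**Proof.** Suppose that $I$ has length $\rho$ and that the parallelepiped $Ie_1+K$ misses $\mathcal L$. The flatness theorem provides $p\in\mathbb Z^m\setminus\{0\}$ such that, with $\omega_j=p_j/h_j$,

$$
\rho|\omega_1|+2\sum_{e=\{i,j\}\in\mathcal T}a_e|\omega_i-\omega_j|\le C_m .
$$

By the choice of $a_0$, the vector $p$ is aligned. Further, $|p_1|\le C/\rho$, and $|\omega_i-\omega_j|\le C/a_e$ on the edges of $\mathcal T$. Now (3) gives $\rho^{1+\eta}\le C/\prod_ea_e$. In the badly approximable case with $a_e=a$, we obtain $\rho^{1/(m-1)}\le C/a$ instead. $\square$

Every monomial of $(\partial_i-\partial_j)^3$ contains $\partial_i^2$ or $\partial_j^2$. Thus, $|\partial_e^3\Psi|\le CS$ by (11). Lines in direction $v_e$ remain in $\Omega$, and the Landau–Kolmogorov inequality yields

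$$
|\partial_e\Psi|\le CS^{1/3}\qquad\text{on }\Omega. \tag{13}
$$

**The MFT with $m=2$ and the asymmetric MFT.** For the asymmetric test, (13) can be improved on the edges $e=\{1,j\}$. The bounds (11) hold on any fixed wider slab, so Taylor's formula gives

$$
(\partial_j-\partial_1)\Psi(x,z)=\frac{\Psi(x,z+h_je_j)-\Psi(x,z)}{h_j}-\frac{\Psi(x,z)-\Psi(x,z-h_1e_1)}{h_1}+O(S).
$$

By (10), the difference of the two quotients is a convex combination of values of $\delta_{h_1,h_j}F$. It is $O(S)$ by Lemma A.2.

In both cases, therefore, $|\partial_e\Psi|\le CS^{1/q}$ on the star with center $1$, where $q:=(m-1)\gamma$ equals $3$ or $1$. Apply Lemmas A.3 and A.4 to $U=\Psi$ and this star, with all $a_e$ equal to some $a\ge\max\{a_0,1\}$. Together with (8) and (12), this gives

$$
\tfrac12\le C\bigl(aS^{1/q}+Va^{-(m-1)/(1+\eta)}\bigr).
$$

Choose $a=(C'V)^{(1+\eta)/(m-1)}$ with $C'$ so large that the last term contributes at most $1/4$. Then $S\ge ca^{-q}\ge c'V^{-\gamma(1+\eta)}$. Here $\eta>0$ is arbitrary, and $\eta=0$ is allowed if $H$ is badly approximable. This proves the proposition in these two cases.

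**The MFT with $m\ge3$.** The preceding argument would only give the exponent $3/(m-1)$. We therefore allow a separate scale for each edge and use the following observation.

**Lemma A.5.** *Let $m\ge3$, and assign a weight $a_e>0$ to each edge of the complete graph on $\{1,\ldots,m\}$. Suppose that in every triangle, the product of the smallest and the largest weight is at least $M$. Then some spanning tree satisfies $\prod_{e\in\mathcal T}a_e\ge M^{(m-1)/2}$.*

**Proof.** Call $e$ heavy if $a_e\ge\sqrt M$. Every triangle contains a heavy edge, so the graph of heavy edges has at most two components. If it is connected, take any of its spanning trees.

Otherwise, take a spanning forest of heavy edges. It has $m-2\ge1$ edges. Choose one of them, $\{i,j\}$, and a vertex $l$ in the other component. The edge $\{i,j\}$ is the only heavy edge of the triangle $\{i,j,l\}$, so $a_{\{i,j\}}a_{\{i,l\}}\ge M$. Adding $\{i,l\}$ to the forest gives a tree with product at least $M\cdot M^{(m-3)/2}$. $\square$

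Define the commuting operators

$$
\tau_{e,a}U(x,z):=U(x,z+av_e),\qquad P_{e,a}:=\frac1a\int_0^a\tau_{e,s}\,ds .
$$

They satisfy

$$
aP_{e,a}\partial_e=\tau_{e,a}-1,\qquad P_{e,a}-P_{e,2a}=\tfrac12(1-\tau_{e,a})P_{e,a}. \tag{14}
$$

Let $0<\eta<1/8$, and let $M$ be a large power of $8$. Let $a$ run through the powers of $2$ from $M^{1/3}$ to $M$. Put $Q_{e,a}:=P_{e,a}-P_{e,2a}$ for $a<M$ and $Q_{e,M}:=P_{e,M}$, so that $\sum_aQ_{e,a}=P_{e,M^{1/3}}$.

By (13), applying $P_{e,M^{1/3}}$ changes $\Psi$ by at most $C(MS)^{1/3}$. Doing so for all edges of the complete graph, we obtain

$$
\Psi=\sum_{\mathbf a}U_{\mathbf a}+O\bigl((MS)^{1/3}\bigr)\quad\text{on }\Omega,\qquad U_{\mathbf a}:=\prod_eQ_{e,a_e}\Psi . \tag{15}
$$

The sum runs over all choices $\mathbf a=(a_e)$ of one scale per edge and has at most $C(\log M)^{m^2}$ terms. By (14), each $U_{\mathbf a}$ has the form required in Lemma A.3 and satisfies $|\partial_eU_{\mathbf a}|\le C/a_e$ on $\Omega$. We distinguish two kinds of terms.

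*First kind.* Suppose that some triangle $\{i,j,l\}$ has scales $a\le a'\le a''$ with $aa''<M$. Label its vertices so that $a$ belongs to $\{i,j\}$. All three scales are below $M$, so $U_{\mathbf a}$ contains the factor $1-\tau_{e,a_e}$ for each of the three edges. We use the identity

$$
(\partial_i-\partial_j)(\partial_j-\partial_l)(\partial_l-\partial_i)
=(\partial_j-\partial_l)(\partial_l^2-\partial_i^2)+(\partial_l-\partial_i)(\partial_l^2-\partial_j^2).
$$

By (14), the product of the three factors $1-\tau_{e,a_e}$ equals, up to sign, this differential operator times $aa'a''$ times the three averages $P_{e,a_e}$.

In each term on the right-hand side, the second-order factor maps $\Psi$ to a function bounded by $CS$, by (11). The first-order factor belongs to an edge $e$ with scale $a'$ or $a''$. It combines with $a_eP_{e,a_e}$ to $\tau_{e,a_e}-1$, which has norm at most $2$. Consequently,

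$$
|U_{\mathbf a}|\le Ca(a'+a'')S\le CMS\qquad\text{on }\Omega .
$$

*Second kind.* If there is no such triangle, take the tree of Lemma A.5. Let $K$ be as in Lemma A.4, with $M^{-\eta}a_e$ in place of $a_e$. These numbers are at least $M^{1/3-\eta}\ge a_0$ for large $M$. Translations by elements of $K$ change $U_{\mathbf a}$ by at most $CM^{-\eta}$, and $K$ has mesh $CM^{-\zeta}$, where

$$
\zeta:=\frac{(m-1)(1/2-\eta)}{1+\eta}>\eta .
$$

By Lemma A.3, $U_{\mathbf a}(\cdot,0)$ is within $C(M^{-\eta}+S+VM^{-\zeta})$ of an affine function on $[0,T]$.

Summing over both kinds and using (8), (12) and (15), we find

$$
\tfrac12\le C(MS)^{1/3}+C(\log M)^{m^2}\bigl(MS+M^{-\eta}+VM^{-\zeta}\bigr). \tag{16}
$$

Let $M$ be the smallest power of $8$ with $M\ge M_0$ and $M^{\zeta-\eta}\ge V$, where $M_0$ is a large constant. If $S\le M^{-1-\eta}$, the right-hand side of (16) is at most $C(\log M)^{m^2}M^{-\eta/3}$. This is smaller than $1/2$ for large $M_0$, a contradiction. Hence,

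$$
S>M^{-1-\eta}\ge cV^{-(1+\eta)/(\zeta-\eta)}.
$$

As $\eta\to0$, the exponent $(1+\eta)/(\zeta-\eta)$ tends to $2/(m-1)$. This completes the proof of Proposition 4.3. $\square$

### A.5. Proofs of Theorem 3.3 and Proposition 5.1

**Proof of Theorem 3.3.** For (i), take $g_n$ from Proposition 4.2 with $k=\lfloor\kappa_n\rfloor$, and put

$$
\lambda_n:=1+\varepsilon_ng_n/D(g_n).
$$

Then $D(\lambda_n)=\varepsilon_n$. Since $\kappa_n\varepsilon_n^*=\kappa_n^{1+\gamma}/\sqrt n\le1$, we have

$$
\sup|\lambda_n-1|\le C\varepsilon_n\kappa_n\le C\varepsilon_n/\varepsilon_n^*\to0,\qquad
\sqrt n\,S(\lambda_n)\le C\sqrt n\,\varepsilon_n\kappa_n^{-\gamma}=C\varepsilon_n/\varepsilon_n^*\to0 .
$$

Thus, $\lambda_n\in\mathscr A(k_n,\varepsilon_n)$ for large $n$, and Lemma A.1(a) applies.

For (ii) and (iii), let $\lambda_n\in\mathscr A(k_n,\varepsilon_n)$. The function $F_{\lambda_n}$ is piecewise linear, has at most $k_n$ knots and vanishes at $0$ and $T$. Hence, $V(\lambda_n)\le2k_nD(\lambda_n)$. Also, $V(\lambda_n)\le2T$, and if $\kappa_n<k_n$, then $D(\lambda_n)\ge\varepsilon_n^*=1/\kappa_n$ for large $n$. In either case, $V(\lambda_n)/D(\lambda_n)\le C\kappa_n$. Proposition 4.3 gives

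$$
\sqrt n\,S(\lambda_n)\ge c\sqrt n\,\varepsilon_n\kappa_n^{-\gamma-\eta}=c\,\varepsilon_n/(\kappa_n^\eta\varepsilon_n^*)\to\infty ,
$$

and Lemma A.1(b) applies. $\square$

**Proof of Proposition 5.1.** (a) Every window consists of full periods, so $S(\lambda)=0$. We use (1) as in the proof of Lemma A.1. The finitely many life times that contain a change point are negligible, because (1) implies $\max_{i\le Cn}\xi_i^2=o(n)$ almost surely. Uniformly over the windows, we obtain $n\hat\mu\to1$ and

$$
n^2\hat\sigma^2\to\frac{1+\sigma^2}2\Bigl(\frac1{1+a}+\frac1{1-a}\Bigr)-1=\frac{\sigma^2+a^2}{1-a^2}.
$$

By (2) and (7), the upper limit of the rejection probability is at most

$$
P\Bigl(C\sqrt{1-a^2}\,\sup_{s\le2T}|W(s)|\ge1\Bigr),
$$

with $C$ independent of $a$. This is smaller than $1$ and tends to $0$ as $a\to1$.

(b) By Lemma A.1(b), it suffices to show that $S(\lambda)>0$. Suppose that $S(\lambda)=0$. The extension in Lemma A.2 then satisfies $\Delta_{h_1}F=\Delta_{h_j}F=0$ on $\mathbb R$. By (9), it grows at most linearly and is a tempered distribution. Its Fourier transform is supported in $(2\pi/h_1)\mathbb Z\cap(2\pi/h_j)\mathbb Z=\{0\}$. Hence, $F$ is a polynomial of at most linear growth, which contradicts (8). $\square$
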